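\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\gl}{\underline\gamma}
\newcommand{\gu}{\overline\gamma}
\allowdisplaybreaks

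\title{Bounded equilibrium policies for power utility\\ under dynamic preference uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Gennaro Aquino, Desmettre, Havrylenko and Steffensen proposed a portfolio problem in which terminal risk aversion depends on a diffusion correlated with the stock, and conditional certainty equivalents are aggregated. Their verification theorem presupposes a smooth solution of an extended HJB system. We remove this hypothesis for power utilities, a power aggregator and a unit-volatility factor with a $C^1$ drift that is Lipschitz in space. We work with bounded continuous policies that do not depend on wealth. Risk aversion is bounded, or grows at most exponentially if the aggregator is no more concave than the logarithm. We characterize equilibria by a fixed-point equation and show that, under position limits, one exists for every horizon and correlation. If risk aversion is uniformly continuous and bounded away from zero and infinity, and the aggregator is strictly concave, there is at most one equilibrium, and its limit at maturity is explicit. If, in addition, the drift is affine and the aggregator's relative risk aversion exceeds the supremum of the investor's, the equilibrium exists without position limits, again for every horizon and correlation. In the original example the limits cannot simply be dropped: with zero correlation and a nonzero risk premium, the unconstrained policy proposed there has reward $-\infty$.
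\end{abstract}

\section{Introduction}

A portfolio problem needs a model of the market and a model of the investor. The latter is often reduced to one known number, the coefficient of risk aversion. If this number is random, it is natural to express each scenario as a certainty equivalent before averaging. The criterion is then nonlinear in conditional expectations, and one looks for an equilibrium among the investor's successive selves.

\citet{DDHS}, henceforth DDHS, take risk aversion to be $\gamma(Y_T)$, where $Y$ is an observable diffusion correlated with the stock. Their main result, Theorem~3.5, says that a sufficiently regular solution of an extended Hamilton--Jacobi--Bellman (HJB) system yields an equilibrium. It does not say whether an equilibrium exists, whether it must solve the system, or whether it is unique. These questions are also left open in their application to constant relative risk aversion (CRRA), which is treated numerically. There are two obstacles. The system consists of a continuum of equations coupled quadratically through their gradients. Moreover, conditioning on $Y_T$ creates a singularity at maturity, and because of it the coupling does not become weak on short horizons.

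We study these questions for CRRA utilities and a power aggregator with relative risk aversion $\alpha\ge0$, under Assumption~\ref{ass} below. Policies are bounded, continuous and independent of wealth.

The first result is a verification theorem with a converse (Theorem~\ref{th:ver}). It makes no hypothesis on the auxiliary value functions. We construct them for every policy and prove the regularity and integrability that are needed.

The second is existence under position limits, for every horizon and correlation (Theorem~\ref{th:ex}). It allows discontinuous $\gamma$. It also covers the exponential $\gamma$ and logarithmic aggregator of DDHS.

The third is uniqueness (Theorem~\ref{th:un}), when $\gamma$ is uniformly continuous and bounded away from zero and infinity, and either $\alpha>0$ or the correlation $\rho$ satisfies $|\rho|<1$. Near maturity the investor then behaves like a Merton investor with risk aversion
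\[
(1-\rho^2)\gamma(Y_T)+\rho^2\alpha .
\]
Thus the preference-hedging demand does not in general vanish at the horizon.

The fourth removes the position limits (Theorem~\ref{th:glob}). Under the hypotheses for uniqueness, the equilibrium exists for every horizon and correlation if the factor has affine drift and $\alpha>\sup\gamma$. In the language of \citet{KMM}, this inequality expresses aversion to uncertainty about the preference state.

Our preferences are less general than those allowed in the theorem of DDHS. We also do not settle unconstrained existence for arbitrary horizon and correlation when $\alpha\le\sup\gamma$.

\paragraph{Related literature.}
Aggregation of certainty equivalents over risk aversions appears in \citet{DS} and \citet{BS}. For a static risk aversion independent of the market, \citet{LWX} prove existence and uniqueness of deterministic equilibria under moment and boundedness conditions, and \citet{CLWX} classify all deterministic equilibria. The closest existence result for evolving preferences is that of \citet{CGL}. There the factor is a finite Markov chain independent of the Brownian motion, and the problem reduces to ordinary differential equations. For smooth ambiguity about a Gaussian drift, \citet{GGX} find through a Riccati equation that strong enough ambiguity aversion ensures existence among affine strategies. Theorem~\ref{th:glob} has a similar economic message, in a model where we have no finite-dimensional reduction. We know of no earlier existence or uniqueness theorem for the model of DDHS.

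The equilibrium notion follows \citet{BKM}. Necessity of the extended HJB system for regular equilibria of standard problems is due to \citet{Lin}. The leading operator at maturity is a Markovian version of Hardy's averaging operator, the basic example of the cordial Volterra operators of \citet{Vai}. Quadratic systems can fail to be solvable \citep{FdR}. Our route from an energy bound to continuity and then to a gradient bound is borrowed from their regularity theory; see \citet{XZ} for finite systems.

\paragraph{Structure of the paper.}
The model is set out in Section~\ref{sec:model}, and the theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:app} returns to the example of DDHS, and Section~\ref{sec:con} lists open questions. The proofs are in the Appendix.

\section{Problem formulation}\label{sec:model}

Let $W,W^\perp$ be independent Brownian motions, $\rho\in[-1,1]$, and $B=\rho W+\sqrt{1-\rho^2}\,W^\perp$. The interest rate is a constant $r$. The preference factor and the stock follow
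\[
dY_s=\mu(s,Y_s)\,ds+dW_s,\qquad
dS_s/S_s=\big(r+\sigma_S\theta(s,Y_s)\big)ds+\sigma_S\,dB_s ,
\]
with $\sigma_S>0$. In DDHS the Sharpe ratio $\theta$ is constant. We write $\PP_{t,y}$ for the law started from $Y_t=y$ and $(\cF_s)$ for the Brownian filtration from time $t$ on. We omit the subscripts $t,y$ when they are clear. Throughout, $\tau=T-t$.

If a fraction $\pi$ of wealth is held in the stock, we call $a=\sigma_S\pi$ the \emph{exposure}. It must lie in a closed interval $A$ containing $0$; the unconstrained case is $A=\R$. Wealth is
\[
X_s=x\,e^{r(s-t)+R_{t,s}},\qquad
R_{t,s}=\int_t^s\big(\theta a_u-\tfrac12a_u^2\big)du+\int_t^sa_u\,dB_u .
\]
Put $\ell_\lambda(x)=(e^{\lambda x}-1)/\lambda$ and $\ell_0(x)=x$. The CRRA utilities are $u^\gamma(x)=\ell_{1-\gamma}(\ln x)$, and the aggregator is $v=u^\alpha$. The following holds throughout.

\begin{assumption}\label{ass}
The drift $\mu$ is $C^1$ on $[0,T]\times\R$, with $\partial_y\mu$ bounded. The function $\theta$ is bounded and continuous. The function $\gamma:\R\to(0,\infty)$ is Borel, and $\alpha\ge0$. Either $\gamma$ is bounded, or $\alpha\le1$ and $\gamma(z)\le Ce^{C|z|}$ for some $C$.
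\end{assumption}

After a change of the factor's scale, this covers arithmetic and geometric Brownian motions and Ornstein--Uhlenbeck processes.

Write $k=1-\gamma$ and $\beta=1-\alpha$. Unless a terminal state $z$ has been fixed, $\gamma$ and $k$ are evaluated at $Y_T$. The reward of DDHS is
\begin{align}
J^a(t,x,y)&=\E\Big[v\circ(u^\gamma)^{-1}\big(\E[u^\gamma(X_T)\mid Y_T]\big)\Big]
=v(xe^{r\tau})+(xe^{r\tau})^\beta\,\E[\ell_\beta(c)],\label{eq:J}\\
c&=\ell_k^{-1}\big(\E[\ell_k(R_{t,T})\mid Y_T]\big).\label{eq:c}
\end{align}
Thus $c$ is the conditional certainty equivalent of the excess log return. The reward is finite for every bounded exposure (Appendix~\ref{app:mom}).

\begin{definition}[Policies and deviations]
A \emph{policy} is a bounded continuous map $a:[0,T)\times\R\to A$, used as $a_s=a(s,Y_s)$. A \emph{deviation} at time $t$ is a bounded progressively measurable $A$-valued process $a'$ that is right-continuous at $t$, with $a'_t$ deterministic.
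\end{definition}

Deviations may depend on wealth and on the whole path.

\begin{definition}[Equilibrium]\label{def:eq}
Let $a^\delta$ follow $a'$ on $[t,t+\delta)$ and the policy $a$ afterwards. We call $a$ an \emph{equilibrium} if, for all $t<T$, $x>0$, $y\in\R$ and all deviations $a'$,
\begin{equation}\label{eq:eq}
\liminf_{\delta\downarrow0}\frac{J^a(t,x,y)-J^{a^\delta}(t,x,y)}{\delta}\ge0 .
\end{equation}
\end{definition}

\section{Construction of equilibrium controls}\label{sec:main}

We first evaluate a given policy under the conditional measures. We then formulate the equilibrium equation, state the main results, and compare them with the theorem of DDHS.

\subsection{Preliminary definitions and estimates under conditional measures}

Let $p(t,y;s,\eta)$ be the transition density of $Y$, and set
\[
p^z(t,y)=p(t,y;T,z),\qquad b(t,y,z)=\partial_y\ln p^z(t,y),\qquad
b_{u,s}=(\partial_y\ln p)(u,Y_u;s,Y_s).
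\]
The law conditional on $Y_T=z$ is denoted by $\PP^z$. On $\cF_s$, $s<T$, it has density $p^z(s,Y_s)/p^z(t,y)$. For a function $\psi(t,y,z)$ we write $\psi_s=\psi(s,Y_s,Y_T)$, with $z$ in place of $Y_T$ under $\PP^z$. Let $\|\cdot\|_n$ be the norm of $L^n(\PP_{t,y})$, and let $\|\psi\|_{t,n}=\sup_y\|\psi_t\|_n$.

\begin{lemma}\label{lem:p}
The density $p$ is positive and is a classical solution of the backward equation. There are a constant $C$ and a Markov transition density $\tilde p$, bounded by $C(s-t)^{-1/2}$ and with $\int\tilde p\,dy\le C$, such that for $n\ge1$
\[
p+\sqrt{s-t}\,|\partial_yp|\le C\tilde p,\qquad
\|b_{t,s}\|_n\le C\sqrt{\frac n{s-t}},\qquad
\Big\|b_{t,T}-\frac{W_T-W_t}{\tau}\Big\|_2\le C\sqrt\tau .
\]
Moreover, $\E[b_{t,s}]=0$.
\end{lemma}
\noindent\textit{Proof.} See Appendix~\ref{app:p}.

\medskip
For a policy $a$, consider the following linear system for functions of $(t,y,z)$:
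\begin{equation}\label{eq:lin}
\begin{aligned}
f&=\int_t^T\E^z[F_s]\,ds,& h&=1+kf,\\
G&=b+k\int_t^T\E^z[b_{t,s}F_s]\,ds,\qquad& F&=\rho aG+\big(\theta a-\tfrac12\gamma a^2\big)h .
\end{aligned}
\end{equation}
For $K\ge1$, let $\one_K$ be the indicator of $\{|k|\le K\}$.

\begin{lemma}\label{lem:aux}
If $a$ is a policy with $|a|\le M$, then \eqref{eq:lin} has a solution with the following properties.
\begin{enumerate}
\item[(a)] For almost every $z$, the functions $f$ and $\partial_yf$ are continuous on $[0,T)\times\R$, $h>0$, and $G=bh+\partial_yh$. On compact sets, $|f|$, $|G|$, $1/h$ and the moduli of continuity of $f$ and $G$ have bounds that may depend on $z$, but depend on $a$ only through $M$. If policies bounded by $M$ converge pointwise to $a$, the corresponding $f$ and $G$ converge pointwise.
\item[(b)] We have $f_t=\E[\ell_k(R_{t,T})\mid Y_T]$. Hence \eqref{eq:c} is given by the function $c=\ell_k^{-1}(f)$, and $h=e^{kc}$.
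\item[(c)] For $n\ge1$, with $C$ depending on $M,K,n$,
\[
\tau^{-1/2}\|\one_Kf\|_{t,n}+\|\one_K\partial_yf\|_{t,n}+\|\one_K(G-b)\|_{t,n}\le C .
\]
\item[(d)] For $n\ge K^2$, we have $\|\one_KG/h\|_{t,n}\le CnK\tau^{-1/2}$, with $C$ independent of $K$ and $n$.
\end{enumerate}
\end{lemma}
\noindent\textit{Proof.} See Appendix~\ref{app:aux}.

\medskip
The bound in (d) is polynomial in $K$, although $h$ itself can be of size $e^{CK^2}$. This is what allows unbounded risk aversion.

\subsection{The equilibrium equation}

Let $\Pi$ be the projection onto $A$. For a policy $a$, define functions of $(t,y)$ by
\begin{equation}\label{eq:Phi}
\cN=\E\big[e^{\beta c_t}(\theta+\rho\,G_t/h_t)\big],\qquad
\cD=\E\big[e^{\beta c_t}\gamma\big],\qquad
\Phi(a)=\Pi(\cN/\cD).
\end{equation}
The \emph{equilibrium equation} is $a=\Phi(a)$. The value of $\Phi(a)$ at time $t$ involves only the values of $a$ on $[t,T)$.

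To see the difficulty at maturity, put
\[
\Gamma(t,y)=\E[\gamma],\qquad \Lambda=\rho^2\Big(1-\frac\alpha\Gamma\Big),\qquad
\cH a(t,y)=\frac1\tau\int_t^T\E[a(s,Y_s)]\,ds .
\]
For regular $\gamma$ we shall prove that $\cN/\cD=\theta/\Gamma+\Lambda\cH a+o(1)$ as $t\uparrow T$. The operator $\cH$ has norm one on every terminal interval, however short. We therefore invert this leading part exactly and treat only the remainder as a perturbation.

\subsection{Verification, existence and uniqueness results}

\begin{theorem}[Verification and its converse]\label{th:ver}
Let $a$ be a policy, and put $H(\xi)=\xi\,\cN(t,y)-\frac12\xi^2\cD(t,y)$. For every deviation $a'$,
\begin{equation}\label{eq:der}
\lim_{\delta\downarrow0}\frac{J^{a^\delta}(t,x,y)-J^a(t,x,y)}\delta
=(xe^{r\tau})^\beta\big[H(a'_t)-H(a(t,y))\big].
\end{equation}
Consequently, $a$ is an equilibrium if and only if $a=\Phi(a)$.

If $0<\inf\gamma\le\sup\gamma<\infty$ and $\alpha>0$, an equilibrium also satisfies \eqref{eq:eq} against every continuous $A$-valued feedback law $a'(s,x,y)$, bounded or not, that generates a positive wealth process.
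\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:ver}.

\begin{theorem}[Existence under position limits]\label{th:ex}
If $A$ is bounded, an equilibrium exists for every $T>0$ and $\rho\in[-1,1]$.
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:ex}.

\medskip
The next two results use the condition
\begin{equation}\tag{U}\label{U}
\gamma\text{ is uniformly continuous},\qquad 0<\gl\le\gamma\le\gu<\infty,\qquad
\alpha>0\ \text{ or }\ |\rho|<1 ,
\end{equation}
where $\gl=\inf\gamma$ and $\gu=\sup\gamma$.

\begin{theorem}[Uniqueness and behavior at maturity]\label{th:un}
Assume \eqref{U}, and let $A$ be bounded or not. There is at most one equilibrium in the sense of Definition~\ref{def:eq}. It satisfies, for every $y_0\in\R$,
\begin{equation}\label{eq:term}
\lim_{(t,y)\to(T,y_0)}a(t,y)=\Pi\Big(\frac{\theta(T,y_0)}{(1-\rho^2)\gamma(y_0)+\rho^2\alpha}\Big).
\end{equation}
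If there is none, then for some $t_*\in[0,T)$ the equilibrium equation has an unbounded continuous solution on $(t_*,T)\times\R$ that is bounded on $[t,T)\times\R$ for each $t>t_*$.
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:un}.

\begin{theorem}[Existence without position limits]\label{th:glob}
Assume \eqref{U}, and allow $A$ to be unbounded, for instance $A=\R$. There is exactly one equilibrium in each of the following cases:
\begin{enumerate}
\item[(i)] $\alpha>\gu$ and $\mu(t,y)$ is affine in $y$, with $T>0$ and $\rho\in[-1,1]$ arbitrary;
\item[(ii)] $|\rho|\le\rho_0$, where $\rho_0>0$ depends on the other data, including $T$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:glob}.

\begin{remark}
Uniqueness for the equilibrium equation can fail among square-integrable exposures. Let $\gamma,\mu,\theta$ be constant, $A=\R$, and $a\in L^2(0,T)$ deterministic. By Gaussian conditioning, $c$ is affine in $z-y$ with slope $\rho\cH a$. Hence $\partial_y\ln h=-k\rho\cH a$ and $\E[e^{\beta c}b]/\E[e^{\beta c}]=\beta\rho\cH a$. The equation is therefore exactly $a=\theta/\gamma+\Lambda\cH a$. If $\frac12<\Lambda<1$, then
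\[
a(t)=\frac{\theta}{\gamma(1-\Lambda)}+C(T-t)^{\Lambda-1}
\]
is a square-integrable solution for every $C\in\R$. Only $C=0$ gives a bounded one.
\end{remark}

\subsection{Relation to the extended HJB system}

The proof of Lemma~\ref{lem:aux} shows that, for almost every $z$, the function $h$ belongs to $W^{1,2}_{n,\mathrm{loc}}((0,T)\times\R)$ for all finite $n$, and that almost everywhere
\begin{equation}\label{eq:pde}
\partial_th+(\mu+b+\rho ka)\partial_yh+\tfrac12\partial_{yy}h
+k\big((\theta+\rho b)a-\tfrac12\gamma a^2\big)h=0 .
\end{equation}
Once wealth and interest are factored out, \eqref{eq:pde} is equation (S2) of DDHS, and $a=\Phi(a)$ is the maximization in their (S1). Our existence theorems thus solve their system in the Sobolev sense. The terminal condition holds along the factor, in the sense of Lemma~\ref{lem:aux}(c).

This reading of the terminal condition matters. Let $\mu$ be constant, so that $b=(z-y)/\tau-\mu$. Suppose that their auxiliary function $g^z$ is $C^{1,2,2}$ up to time $T$, as their condition (C3) requires. Suppose also that $g^z(T,x,y)=u^{\gamma(z)}(x)$ is imposed for all $y$. Multiplying (S2) by $\tau$ and letting $t\uparrow T$ gives
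\[
(z-y)\,\rho\,a(T,x,y)\,x\,(u^{\gamma(z)})'(x)=0 .
\]
For $\rho\ne0$ the policy would have to vanish at maturity. Under \eqref{U}, with $A=\R$ and a constant $\theta\ne0$, this contradicts \eqref{eq:term}.

\section{Application: exponential risk aversion}\label{sec:app}

In our scale, the example of DDHS has constant $\mu$, constant $\theta\ne0$, $\alpha=1$ and $\gamma(z)=e^{\sigma_Yz}$ with $\sigma_Y>0$.

\begin{proposition}\label{prop}
In this example the following hold for every $T>0$.
\begin{enumerate}
\item[(a)] If $A$ is bounded, an equilibrium exists for every $\rho$. The equilibria are exactly the policies that satisfy
\[
a=\Pi\Big(\frac{\theta+\rho\,\E[(\partial_y\ln h)_t]}{\Gamma}\Big).
\]
\item[(b)] If $A=\R$ and $\rho=0$, there is no equilibrium in the sense of Definition~\ref{def:eq}. The unbounded rule $a=\theta/\Gamma$, given for this case by Proposition~4.2 of DDHS, has $J^a(t,x,y)=-\infty$ for all $t<T$.
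\item[(c)] If $|\rho|=1$ and $\theta\in A$, the constant policy $a=\theta$ is an equilibrium.
\end{enumerate}
\end{proposition}
\noindent\textit{Proof.} See Appendix~\ref{app:prop}.

\medskip
In (b), a self with very low risk aversion takes a very large position. The factor may then recover, and the resulting wealth is judged by a utility with $\gamma>1$. Such paths are rare, but they make the expected loss infinite.

If $\gamma$ is truncated above and below, \eqref{U} holds, and under position limits the equilibrium exists and is unique. DDHS use $\theta/\sigma_S=1.25$. With $\gamma(y_0)=2$, $\rho=\pm0.6$ and limits that do not bind at $(T,y_0)$, formula \eqref{eq:term} gives a terminal stock fraction of $1.25/1.64\approx0.762$. The myopic fraction is $0.625$. The reason is that conditioning on $Y_T$ reveals a share $\rho^2$ of the variance of a short-term return. That share is judged by the aggregator, and only the rest by $u^\gamma$.

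\section{Conclusion}\label{sec:con}

For power preferences and bounded wealth-independent policies, we have characterized equilibrium without assuming a solution of the extended HJB system. An equilibrium exists under position limits and is unique under \eqref{U}. If also $\alpha>\sup\gamma$ and the drift is affine, no limits are needed.

We have not treated general utilities or wealth-dependent equilibria, and we have no uniqueness result for unbounded $\gamma$. Unconstrained existence remains open in general when $\alpha\le\sup\gamma$. In particular, it is open in the example of Section~\ref{sec:app} for $0<|\rho|<1$.

\appendix
\section{Proofs}

Constants $C$ may change from line to line. Unless stated otherwise, they may depend on the model and on a bound $M$ for the exposures under consideration.

\subsection{Moment bounds}\label{app:mom}

Let $R^*_{t,s}=\sup_{t\le u\le s}|R_{t,u}|$. For exposures bounded by $M$, Doob's inequality gives
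\begin{equation}\label{eq:exp}
\E e^{\lambda R^*_{t,s}}\le8e^{C\lambda^2(s-t)},\qquad\lambda\ge1 .
\end{equation}
For an arbitrary exposure, maximizing the drift of $e^{\kappa R}$ gives
\begin{equation}\label{eq:mer}
\E e^{\kappa R_{t,s}}\le\exp\Big(\frac{\kappa\|\theta\|_\infty^2(s-t)}{2(1-\kappa)}\Big),\qquad0<\kappa<1 .
\end{equation}
Write $R=R_{t,T}$. By monotonicity of power means,
\begin{equation}\label{eq:pm}
e^{\lambda c}\le\E[e^{\lambda R}\mid Y_T]\qquad\text{if }\lambda\ge\max(k,0)\text{ or }\lambda\le\min(k,0).
\end{equation}
The variable $k(Y_T)$ has moments of all orders, locally uniformly in $(t,y)$. H\"older's inequality on the sets $\{2^j<|k|\le2^{j+1}\}$ therefore shows that
\begin{equation}\label{eq:sum}
\|\one_K\xi\|_8\le CK^3\ \text{ for all }K\ge1\quad\Longrightarrow\quad\|\xi\|_4\le C',
\end{equation}
with $C'$ locally bounded in $(t,y)$.

Now let the exposure be bounded by $M$. By \eqref{eq:exp} and \eqref{eq:pm}, $\E[\one_Ke^{K|c|}]\le8e^{CK^2}$. Hence $\|\one_Kc\|_8\le CK$, and $c\in L^4$. All moments of $e^{\beta c}$ are bounded: use \eqref{eq:pm} with $\lambda=1$ if $\alpha\le1$, and with $|\lambda|$ large if $\gamma$ is bounded. In the latter case all moments of $e^{|c|}$ are bounded. In particular, \eqref{eq:J} is finite.

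Finally, for $n\ge K^2$ and $\xi\ge0$,
\begin{equation}\label{eq:tilt}
\Big\|\one_K\frac{\E[\xi e^{kR}\mid Y_T]}{\E[e^{kR}\mid Y_T]}\Big\|_n\le C\|\one_K\xi\|_{2n},
\end{equation}
with $C$ independent of $K$ and $n$. Indeed, put $Z=\one_Ke^{kR}/\E[e^{kR}\mid Y_T]$. Jensen's inequality bounds the $n$th power of the left side by $\E[\xi^nZ]\le\|\one_K\xi\|_{2n}^n\|Z\|_2$. It also gives $\|Z\|_2\le\|e^{K|R|}\|_4^2\le e^{CK^2}$.

\subsection{Proof of Lemma~\ref{lem:p}}\label{app:p}

Let $\phi_{t,s}$ be the flow of $\dot y=\mu(s,y)$. By Theorem~1.2 and Remark~1.3 of \citet{MPZ}, a unit-volatility diffusion with Lipschitz drift has a positive density, continuous in the space variables, with
\[
p+\sqrt{s-t}\,|\partial_yp|\le\frac C{\sqrt{s-t}}\exp\Big(-\frac{|\eta-\phi_{t,s}(y)|^2}{C(s-t)}\Big).
\]
The Chapman--Kolmogorov identity and interior parabolic regularity make $p$ a classical solution of the backward equation. The maps $\phi_{s,T}$ have derivatives in $[1/C,C]$, and $\phi_{t,T}=\phi_{s,T}\circ\phi_{t,s}$. We may therefore take for $\tilde p$ the transition density of $\phi_{s,T}^{-1}(\sigma W_s)$, with $\sigma$ large.

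The Bismut formula \citep{EL} states that $\partial_y\E[\psi(Y_s)]=\E[\psi(Y_s)Z_s]$ for bounded $\psi$, where
\[
Z_s=\frac1{s-t}\int_t^s\exp\Big(\int_t^u\partial_y\mu(u',Y_{u'})\,du'\Big)dW_u .
\]
Thus $b_{t,s}=\E[Z_s\mid Y_s]$. The integrand is bounded, which gives the mean and the $L^n$ estimate.

The integrand also equals $1+O(\tau)$, so $Z_T$ is within $C\sqrt\tau$ of $(W_T-W_t)/\tau$ in $L^2$. By Gronwall's lemma, the latter is within $C\sqrt\tau$ of $(Y_T-\phi_{t,T}(y))/\tau$, a function of $Y_T$. Conditioning on $Y_T$ gives the last estimate.\qed

\subsection{Proof of Lemma~\ref{lem:aux}}\label{app:aux}

\textit{Step 1: Construction.}
Put $U=\theta a-\frac12\gamma a^2$. The system \eqref{eq:lin} reads $F=\rho ab+U+\cK F$, where
\[
\cK\psi(t,y,z)=k\int_t^T\E^z\big[\big(\rho a(t,y)b_{t,s}+U(t,y,z)\big)\psi_s\big]ds .
\]
Let $|\psi|_t$ denote either $\|\one_K\psi\|_{t,n}$ or, for fixed $z$, the quantity $\sup_y|\psi|p^z/\tilde p^z$ at time $t$. In both cases $|1|_t+\sqrt\tau\,|b|_t\le C$ and
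\begin{equation}\label{eq:key}
\big|\E^z[\psi_s]\big|_t+\sqrt{s-t}\,\big|\E^z[b_{t,s}\psi_s]\big|_t\le C|\psi|_s .
\end{equation}
For the first seminorm, use Jensen's inequality, the Markov property at $s$ and Lemma~\ref{lem:p}. For the second, use Lemma~\ref{lem:p} and the Chapman--Kolmogorov identity for $\tilde p$.

Iterating the resulting beta integrals, we obtain
\begin{equation}\label{eq:neu}
|\psi|_t\le\tau^{-1/2}\text{ for all }t\quad\Longrightarrow\quad
|\cK^j\psi|_t\le C^j\tau^{(j-1)/2}/\sqrt{j!}\,.
\end{equation}
Hence $F=\sum_{j\ge0}\cK^j(\rho ab+U)$ is a solution, and $|F|_t\le C\tau^{-1/2}$. Each term of the series is continuous under bounded pointwise convergence of $a$. By dominated convergence, so are $F$, $f$ and $G$.

Fix $z$, and put
\[
w(t,y)=(fp^z)(t,y)=\int_t^T\!\!\int p(t,y;s,\eta)\,(Fp^z)(s,\eta)\,d\eta\,ds .
\]
Here $|Fp^z|\le C(T-s)^{-1/2}\tilde p^z$. This majorant is integrable, and bounded away from time $T$. The times $s\le t+\eps$ thus contribute $O(\sqrt\eps)$ to $w$ and $\partial_yw$, locally uniformly. For the remaining times the kernels $p$ and $\partial_yp$ are bounded and continuous. So $w$ and $\partial_yw$ are continuous, with moduli that depend on $a$ only through $M$. They are bounded on $[0,s]\times\R$ for every $s<T$.

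Differentiation gives $\partial_yf=\int_t^T\E^z[b_{t,s}F_s]ds-bf$. This proves (c), and all of (a) except the claims on $h>0$ and $1/h$.

\smallskip\noindent\textit{Step 2: Probabilistic representation.}
In the sense of distributions, $\partial_tw+\frac12\partial_{yy}w=-\mu\partial_yw-Fp^z$. The right side is locally bounded. Hence $w\in W^{1,2}_{n,\mathrm{loc}}$ for every finite $n$, which gives \eqref{eq:pde}. It\^o's formula applies to such functions \citep[Section~2.10]{Kry}, so $dw(s,Y_s)=-Fp^z\,ds+\partial_yw\,dW_s$. Equivalently,
\begin{equation}\label{eq:ito}
df_s=-F_s\,ds+(\partial_yf)_s\,d\overline W_s ,
\end{equation}
where $d\overline W_s=dW_s-b(s,Y_s,z)\,ds$ defines a $\PP^z$-Brownian motion on $[t,T)$.

Let $a'$ be any bounded exposure, with log return $R'$. Put $F'_s=\rho a'_sG_s+(\theta a'_s-\frac12\gamma a_s'^2)h_s$. The process $\ell_k(R'_{t,s})p^z(s,Y_s)+e^{kR'_{t,s}}w(s,Y_s)$ has $\PP$-drift $e^{kR'_{t,s}}(F'_s-F_s)p^z$, and its martingale part is square integrable up to any $s<T$. Therefore
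\begin{equation}\label{eq:dyn}
\E^z\big[\ell_k(R'_{t,s})+e^{kR'_{t,s}}f_s\big]=f(t,y,z)+\int_t^s\E^z\big[e^{kR'_{t,u}}(F'_u-F_u)\big]du .
\end{equation}
Take $a'=a$ and let $s\uparrow T$, using (c) on each set $\{|k|\le K\}$. This proves (b).

Nothing so far used $\gamma>0$. We may thus replace $k$ by $-k$, and $\gamma$ by $1+k$, to obtain a function $h^-$ with $h_t^-=\E[e^{-kR_{t,T}}\mid Y_T]$. Outside one null set of $z$, we have $h\ge0$ and, by Cauchy--Schwarz, $hh^-\ge1$ at all rational $(t,y)$. By continuity this holds everywhere. Thus $h>0$ and $1/h\le h^-$, which completes (a).

\smallskip\noindent\textit{Step 3: Proof of (d).}
Apply the semigroup property to $hp^z=p^z+kw$ and differentiate in $y$. For $t<s<T$ this gives
\begin{equation}\label{eq:G}
G(t,y,z)=\E^z[b_{t,s}h_s]+k\int_t^s\E^z[b_{t,u}F_u]\,du .
\end{equation}
On $\{|k|\le K\}$ we have $|kF|\le CK|G|+CK^2h$. We iterate \eqref{eq:G} with $s=t+\delta$ fixed. The remainder tends to zero by \eqref{eq:key}, as in \eqref{eq:neu}. In every other term we insert
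\[
h_u=\E[e^{kR_{u,T}}\mid\cF_u,Y_T],\qquad e^{kR_{u,T}}\le e^{KR^*_{t,s}}e^{kR_{t,T}}\qquad(t\le u\le s).
\]
The result is $|G_t|\le\E[\Xi\,e^{KR^*_{t,s}}e^{kR_{t,T}}\mid Y_T]$ on $\{|k|\le K\}$, where
\[
\Xi=\sum_{j\ge0}(CK)^j\!\!\int\limits_{t=u_0<\dots<u_j<s}\ \prod_{i=1}^j|b_{u_{i-1},u_i}|
\Big(|b_{u_j,s}|+CK^2\!\int_{u_j}^s|b_{u_j,u}|\,du\Big)du_1\cdots du_j .
\]
By the Markov property and Lemma~\ref{lem:p},
\[
\|\Xi\|_{4n}\le C\sqrt{n/\delta}\,(1+K^2\delta)\sum_{j\ge0}\big(CK\sqrt{n\delta}\big)^j .
\]
Choose $\delta=\min(\tau/2,\eps/(nK^2))$ with a small fixed $\eps>0$. Then $\|\Xi\|_{4n}\le CnK\tau^{-1/2}$, and $\|e^{KR^*_{t,s}}\|_{4n}\le C$ by \eqref{eq:exp}. Now \eqref{eq:tilt} gives (d).\qed

\subsection{Proof of Theorem~\ref{th:ver}}\label{app:ver}

Let $s=t+\delta$ with $\delta\le\tau/2$, and let $R^\delta$ be the log return of $a^\delta$ on $[t,T]$. Denote the left side of \eqref{eq:dyn} by $f^\delta(z)$. By the Markov property, $f^\delta(Y_T)=\E[\ell_k(R^\delta)\mid Y_T]$. Put $c^\delta=\ell_k^{-1}(f^\delta)$. By \eqref{eq:dyn}, for almost every $z$ the map $\delta\mapsto\ell_\beta(c^\delta)$ is absolutely continuous, with derivative
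\begin{equation}\label{eq:dd}
e^{\beta c^\delta}\,\frac{\E^z[e^{kR'_{t,s}}(F'_s-F_s)]}{\E^z[e^{kR'_{t,s}}h_s]} .
\end{equation}
As $\delta\downarrow0$ this tends to $e^{\beta c}(F'_t-F_t)/h$, because $Gp^z$ and $hp^z$ are continuous and bounded away from time $T$.

At $z=Y_T$, the fraction in \eqref{eq:dd} equals $\E[\xi e^{kR^\delta}\mid Y_T]/\E[e^{kR^\delta}\mid Y_T]$, where
\[
\xi=(F'_s-F_s)/h_s,\qquad|\xi|\le C(1+\gamma+|G_s/h_s|).
\]
Apply \eqref{eq:tilt} with $n=8K^2$, then Lemma~\ref{lem:aux}(d) and \eqref{eq:sum}. The fraction is bounded in $L^4$, uniformly in $\delta$. Hence \eqref{eq:dd} is bounded in $L^2$, and its expectation converges to $H(a'_t)-H(a(t,y))$. Fubini's theorem gives \eqref{eq:der}. Since $\cD>0$, the only maximizer of $H$ on $A$ is $\Phi(a)(t,y)$. This proves the equivalence.

For the last assertion, let $\sigma$ be the exit time of $(\ln X,Y)$ from the unit ball around its initial value under the feedback law $a'$. Setting the exposure to zero after $\sigma\wedge(t+\tau/2)$ gives a bounded deviation, whose quantities we mark with a tilde. We have $\PP(\sigma<t+\delta)=O(\delta^m)$ for every $m$. Choose $\kappa\in(0,1)$ with $\kappa\ge\max(\sup k,\beta)$. Since $\ell_k\le\ell_\kappa$,
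\[
f^\delta\le\tilde f^\delta+Z,\qquad
Z=\E\big[\one_{\{\sigma<t+\delta\}}\big(\ell_\kappa(R^\delta)^++|\ell_k(\tilde R^\delta)|\big)\mid Y_T\big].
\]
By \eqref{eq:mer}, $\ell_\kappa(R^\delta)^+$ is bounded in $L^n$ for some $n>1$. So $\E Z=O(\delta^m)$ for every $m$.

Fix $\lambda\ge\sup|k|+|\beta|$. On $\{Z\le\delta^4,\ e^{\lambda|\tilde c^\delta|}\le1/\delta\}$, the mean value theorem gives $\ell_\beta(c^\delta)\le\ell_\beta(\tilde c^\delta)+C\delta^3$ for small $\delta$. The complement has probability $O(\delta^m)$ for every $m$. On it we use $\ell_\beta(c^\delta)\le\E[\ell_\kappa(R^\delta)^+\mid Y_T]$ and H\"older's inequality. Thus $J^{a^\delta}\le J^{\tilde a^\delta}+o(\delta)$, and \eqref{eq:eq} follows from the bounded case.\qed

\subsection{Proof of Theorem~\ref{th:ex}}\label{app:ex}

Consider the policies bounded by $M$, and let $(t,y)$ range over a compact subset of $[0,T)\times\R$. Both $\cN$ and $\cD$ have the form $\int\psi\,p^z\,dz$. By Lemma~\ref{lem:aux}(d) and Appendix~\ref{app:mom}, $\int\psi^2p^z\,dz\le C$. Also $p^z\le\bar p(z)$ for a fixed integrable function $\bar p$. Therefore
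\[
\int_E|\psi|p^z\,dz\le C\Big(\int_E\bar p\,dz\Big)^{1/2}\qquad\text{for every Borel set }E .
\]
Vitali's theorem thus applies along any sequence of policies and points. Together with Lemma~\ref{lem:aux}(a), it shows that $\cN$ and $\cD$ are bounded and equicontinuous on the compact set, and that they converge pointwise when the policies do. The bounds on $|f|$ and $1/h$ also bound $|c|$ for each $z$, so $\cD$ is bounded away from zero there. In particular, $\Phi(a)$ is continuous for every policy.

If $A$ is bounded, the policies form a closed convex subset of $C([0,T)\times\R)$ with the topology of locally uniform convergence. By the above and the Arzel\`a--Ascoli theorem, $\Phi$ maps this set continuously into a compact subset of itself. The Schauder--Tychonoff theorem gives a fixed point, which is an equilibrium by Theorem~\ref{th:ver}.\qed

\subsection{Proof of Theorem~\ref{th:un}}\label{app:un}

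\textit{Step 1: Lipschitz estimates.}
Since $\gamma$ is bounded, Lemma~\ref{lem:aux}(c) holds without $\one_K$, and $e^{|c|}$ has bounded moments. So $\|e^{\lambda c}-1\|_{t,n}\le C\sqrt\tau$ for every bounded function $\lambda(z)$. Using $\beta-k=\gamma-\alpha$, write
\begin{equation}\label{eq:N}
\cN=\theta\,\E[e^{\beta c_t}]+\rho\,\E\big[(e^{(\gamma-\alpha)c_t}-1)G_t\big]+\rho\,\E[G_t-b_{t,T}].
\end{equation}
As $\cD\ge\gl\,\E[e^{\beta c_t}]\ge1/C$, it follows that
\begin{equation}\label{eq:bd}
|\cN/\cD|\le\|\theta\|_\infty/\gl+C_M|\rho| ,
\end{equation}
where $C_M$ can be chosen independent of $\rho$.

Let $a,\tilde a$ be policies on $[t_0,T)$, bounded by $M$, with $|a-\tilde a|\le d$. Suppose that they agree on $[t_1,T)$, where $t_1=T$ is allowed. Write $\Delta$ for differences. Then
\[
\Delta F=\cK\Delta F+\rho\,\Delta a\,\tilde G+\Delta U\,\tilde h ,
\]
so \eqref{eq:neu} gives $\|\Delta F\|_{t,n}\le Cd\,\tau^{-1/2}\one_{\{t<t_1\}}$. By \eqref{eq:key}, for $t_0\le t<t_1$,
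\begin{equation}\label{eq:diff}
\tau^{-1/2}\|\Delta f\|_{t,n}+\|\Delta G\|_{t,n}\le Cd\sqrt{(t_1-t)/\tau},\qquad
\|\Delta F-\rho\,\Delta a\,b\|_{t,n}\le Cd .
\end{equation}
The derivative of $e^{\lambda c}$ with respect to $f$ is $\lambda e^{(\lambda-k)c}$. Hence
\begin{equation}\label{eq:de}
\|\Delta e^{\lambda c}\|_{t,n}\le C\|\Delta f\|_{t,2n},\qquad
\|\Delta e^{\lambda c}-\lambda\Delta f\|_{t,n}\le Cd\,\tau .
\end{equation}
Inserting these bounds in \eqref{eq:N} and \eqref{eq:Phi} yields
\begin{equation}\label{eq:lip}
|\Phi(a)-\Phi(\tilde a)|(t,y)\le Cd\sqrt{(t_1-t)/\tau}.
\end{equation}

\smallskip\noindent\textit{Step 2: Expansion at maturity.}
Take $t_1=T$, and put $\omega(\tau)=\sqrt\tau+\sup_{t\le s<T}\|\gamma-\Gamma\|_{s,2}$. We have $\|Y_T-\phi_{t,T}(y)\|_2\le C\sqrt\tau$, and $\gamma$ is bounded and uniformly continuous. So $\omega(\tau)\to0$ as $\tau\to0$.

Since $\E[b_{s,T}\mid\cF_s]=0$, the second bound in \eqref{eq:diff} gives $|\E[k\Delta F_s\mid\cF_s]|\le Cd\,\omega(\tau)(T-s)^{-1/2}$. Therefore
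\[
\E[\Delta G_t]=\int_t^T\E[b_{t,s}\,k\,\Delta F_s]\,ds=O(d\,\omega).
\]
By \eqref{eq:diff} and \eqref{eq:de}, the difference of the middle expectation in \eqref{eq:N} is $(\Gamma-\alpha)\E[b_{t,T}\Delta f_t]+O(d\,\omega)$. Using \eqref{eq:diff} and then the last estimate of Lemma~\ref{lem:p} twice, we find
\begin{align*}
\E[b_{t,T}\Delta f_t]&=\rho\int_t^T\E[b_{t,T}\,\Delta a_s\,b_{s,T}]\,ds+O(d\sqrt\tau)\\
&=\rho\int_t^T\E\Big[\frac{W_T-W_t}\tau\,\Delta a_s\,\frac{W_T-W_s}{T-s}\Big]ds+O(d\sqrt\tau)
=\rho\,\cH\Delta a+O(d\sqrt\tau).
\end{align*}
Both $\Delta\cD$ and $\Delta\E[e^{\beta c_t}]$ are $O(d\sqrt\tau)$, and $\cD=\Gamma+O(\sqrt\tau)$. For $a=0$ we have $\cN=\theta$ and $\cD=\Gamma$. Altogether,
\begin{equation}\label{eq:expan}
\cN/\cD=\theta/\Gamma+\Lambda\cH a+\Theta(a),\qquad
\Theta(0)=0,\qquad|\Theta(a)-\Theta(\tilde a)|\le C_M\,\omega(\tau)\,d .
\end{equation}

\smallskip\noindent\textit{Step 3: Inverting the leading part.}
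Given a bounded continuous function $q$ on $[t_0,T)\times\R$, we solve $a=\Pi(q+\Lambda\cH a)$. Put
\[
\nu=2+\alpha/\gl,\qquad\Lambda_0=\rho^2(1-\alpha/\gu)^+ .
\]
Then $1-\nu\le\Lambda\le\Lambda_0$, and $\Lambda_0<1$ by \eqref{U}. The operator
\[
\cH_\nu\psi(t,y)=\tau^{-\nu}\int_t^T(T-s)^{\nu-1}\E[\psi(s,Y_s)]\,ds
\]
has norm $1/\nu$ on bounded continuous functions. Fubini's theorem gives $\cH=\cH_\nu(\mathrm{Id}+(\nu-1)\cH)$. Thus $m=\cH a$ is the only bounded solution of $m=\cH_\nu(a+(\nu-1)m)$. Our equation is therefore equivalent to
\begin{equation}\label{eq:m}
a=\Pi(q+\Lambda m),\qquad m=\cH_\nu\big(\Pi(q+\Lambda m)+(\nu-1)m\big).
\end{equation}
The argument of $\cH_\nu$ has slopes in $[0,\nu-1+\Lambda_0]$ as a function of $m$. The second equation is hence a contraction with constant $(\nu-1+\Lambda_0)/\nu<1$. We obtain a unique solution $a=\mathcal S(q)$. Moreover $\mathcal S(0)=0$, and $\mathcal S$ has a Lipschitz constant $C_0$ independent of $t_0$ and $M$.

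The equilibrium equation now reads $a=\mathcal S(\theta/\Gamma+\Theta(a))$. Take any $M\ge2C_0\|\theta\|_\infty/\gl$, and then $t_0$ with $C_0C_M\omega(T-t_0)\le\frac12$. The right side is a contraction of the set of policies on $[t_0,T)$ bounded by $M$. This gives existence near $T$. As $M$ can be arbitrarily large, any two bounded solutions agree near $T$.

Let $a_*$ be the right side of \eqref{eq:term}. With $q=\theta/\Gamma+\Theta(a)$, the functions $q$ and $\Lambda$ have limits $q_*$ and $\Lambda_*$ at $(T,y_0)$, and $a_*=\Pi(q_*/(1-\Lambda_*))$. Since $\Lambda_*<1$, this implies $a_*=\Pi(q_*+\Lambda_*a_*)$. The kernel of $\cH_\nu$ concentrates at $(T,y_0)$ as $(t,y)\to(T,y_0)$. So \eqref{eq:m} gives, at that point,
\[
\limsup|m-a_*|\le\frac{\nu-1+\Lambda_0}\nu\,\limsup|m-a_*| .
\]
Hence $m\to a_*$ and $a\to a_*$.

\smallskip\noindent\textit{Step 4: Continuation.}
Let $a$ be a solution on $[t_1,T)$, with $t_1<T$ and $|a|\le M$. Extend it by $a^0(t,y)=a(t\vee t_1,y)$. By \eqref{eq:bd}, $|\Phi(a^0)|\le M_1$ for a constant $M_1$ determined by $M$. Consider the continuous $A$-valued extensions of $a$ to $[(t_1-\delta)^+,T)$ that are bounded by $2M_1+M$. By \eqref{eq:lip}, $\Phi$ is $\frac12$-Lipschitz on this set for small $\delta$. Comparison with $a^0$ shows that $\Phi$ maps the set into itself.

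The solution therefore extends by a step that depends only on $M$ and on a lower bound for $T-t_1$. Estimate \eqref{eq:lip} also propagates the equality of two bounded solutions backward, in steps of fixed length. This proves uniqueness. It also shows that the maximal solution either reaches time $0$ or is unbounded.\qed

\subsection{Proof of Theorem~\ref{th:glob}}\label{app:glob}

Uniqueness follows from Theorem~\ref{th:un}. For (ii), take $M=\|\theta\|_\infty/\gl+1$ and apply Theorem~\ref{th:ex} with $A\cap[-M,M]$. If $C_M|\rho|\le1$, then \eqref{eq:bd} shows that the extra constraint is inactive.

For (i), let $a$ solve the equilibrium equation on $(t_*,T)$ and be bounded on $[t,T)$ for each $t>t_*$. By Theorem~\ref{th:un}, it suffices to show that $a$ is bounded. Fix $t_*<T_1<T_2<T$. From now on, constants may depend on $T_1$, $T_2$ and the bound for $a$ on $[T_1,T)$. They do not depend on the starting point $(t,y)$ or on any other bound for $a$. Fix $\kappa\in(0,1)$ with $\kappa\ge\sup k$. Note that $\beta<\inf k$.

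\smallskip\noindent\textit{Step 1: An energy bound.}
Define functions of $(t,y)$ by
\[
V=\E[\ell_\beta(c_t)],\qquad\Psi=\E[e^{\beta c_t}]=1+\beta V,\qquad
\cI=\E\big[e^{\beta c_t}(\partial_yc)_t^2\big].
\]
By \eqref{eq:ito}, the $\PP^z$-drift of $\ell_\beta(c_s)$ is $-e^{\beta c}\big(F/h+\frac12(\alpha-\gamma)(\partial_yc)^2\big)$. The martingale part is square integrable for almost every $z$, by Lemma~\ref{lem:aux}(c) on $[t,T)$. Since $a=\Pi(\cN/\cD)$ and $0\in A$,
\[
\E[e^{\beta c_t}F_t/h_t]=a\cN-\tfrac12a^2\cD\ge\tfrac12a^2\cD .
\]
Integrating over $z$ gives
\[
\E[\ell_\beta(c_t)-\ell_\beta(c_s)]\ge\frac12\,\E\int_t^s\big(\gl\,\Psi a^2+(\alpha-\gu)\,\cI\big)(u,Y_u)\,du .
\]
Letting $s\uparrow T$ shows that $V\ge0$. By \eqref{eq:mer} and \eqref{eq:pm}, $\E e^{\kappa c_t}\le C$, so that $V\le\ell_\beta(C)$ by monotonicity of power means. Hence $1/C\le\Psi\le C$, and
\begin{equation}\label{eq:en}
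\mathcal E(t,y,s):=\E\int_t^s(a^2+\cI)(u,Y_u)\,du\le C\,\E[\ell_\beta(c_t)-\ell_\beta(c_s)]\le C .
\end{equation}

\smallskip\noindent\textit{Step 2: Uniform integrability when $k$ is not too negative.}
Let $n=2|\beta|+1$. We claim that, for some $k_0>0$,
\begin{equation}\label{eq:ui}
\E\big[e^{-nc_t}\one_{\{k\ge-k_0\}}\big]\le C .
\end{equation}
Only $t\le T_1$ needs proof. Put $\cA_{t,s}=\int_t^sa_u^2\,du$. We use the lemma of \citet{Kha}: for a Markov process, if $\lambda\E_{u,\eta}[\cA_{u,s}]\le\frac12$ for all $u\in[t,s]$ and all $\eta$, then $\E e^{\lambda\cA_{t,s}}\le2$. With \eqref{eq:en}, it gives $\|\cA_{t,T}\|_2\le C$.

Let $\Q$ add to $W$ a deterministic drift bounded by $N\ge1$. From any starting point,
\begin{equation}\label{eq:Q}
\E^{\Q}[\cA_{t,t+\delta}]\le C(1+N\sqrt\delta).
\end{equation}
Indeed, the times $u\le t+N^{-2}$ contribute at most $C$, by Girsanov's theorem and Cauchy--Schwarz. At a later time $u\le t+\delta$, the $\Q$-density of $Y_u$ is $p(t,y+\xi;u,\cdot)$ for some $|\xi|\le CN(u-t)$, because $\mu$ is affine. This Gaussian kernel satisfies
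\begin{align*}
p(t,y+\xi;u,\cdot)&\le\frac C{\sqrt{u-t}}\int_{|x-\xi|\le\sqrt{u-t}}p(t,y+x;u,\cdot)\,dx\\
&\le C\int_{|x|\le CN\delta}\sqrt{N/|x|}\;p(t,y+x;u,\cdot)\,dx .
\end{align*}
The first inequality follows by pairing $x$ with $2\xi-x$. The second holds because $|x|\le CN(u-t)$ in the first integral. Applying \eqref{eq:en} at each point $(t,y+x)$ proves \eqref{eq:Q}.

For small $\lambda>0$, apply Khasminskii's lemma under $\Q$ on blocks of length $(4C\lambda N)^{-2}$. This gives $\E^{\Q}e^{\lambda\cA_{t,T_2}}\le2e^{C\lambda^2N^2}$. Under $\Q$, the drift of $-R$ is at most $\frac12a^2+CN|a|$, and $\eps^3CN|a|\le\eps^2a^2+C\eps^4N^2$. Cauchy--Schwarz and the exponential supermartingale therefore give, for small $\eps>0$,
\[
\E^{\Q}e^{-\eps^3R_{t,T_2}}\le e^{C\eps^4N^2}\big(\E^{\Q}e^{6\eps^2\cA_{t,T_2}}\big)^{1/2}\le2e^{C\eps^4N^2}.
\]

Given $z$, put $\zeta=z-\E[Y_T]$, and take $d\Q/d\PP$ proportional to $\exp(\zeta Y_T/\operatorname{Var}Y_T)$. This adds a deterministic drift bounded by $N=C(1+|\zeta|)$. It leaves the laws conditional on $Y_T$ unchanged and centers $Y_T$ at $z$. On $\cF_{T_2}$, the density $d\PP^z/d\Q$ is a Gaussian density divided by the peak value of another, and both variances lie in $[1/C,C]$. It is thus bounded, and $\E^ze^{-\eps^3R_{t,T_2}}\le Ce^{C\eps^4\zeta^2}$.

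Take $k_0=\eps^3/2$. On $\{k\ge-k_0\}$, \eqref{eq:pm} and Cauchy--Schwarz give
\[
e^{-nc_t}\le C_\eps\,e^{Cn\eps\zeta^2}\;\E\big[e^{-\eps^3R_{T_2,T}}\mid Y_T\big]^{n/\eps^3}.
\]
For small $\eps$ both factors are bounded in $L^2$, since $\zeta$ is Gaussian and $a$ is bounded after $T_2$. This proves \eqref{eq:ui}.

Recall that $\E e^{\kappa c_t}\le C$ and $\kappa>\beta$. By the Markov property, the variables $c_s\one_{\{k\ge-k_0\}}$ are therefore tight, and the variables $\ell_\beta(c_s)\one_{\{k\ge-k_0\}}$ are uniformly integrable, over all $(t,y)$ and $s\ge t$.

\smallskip\noindent\textit{Step 3: The energy is small on short intervals.}
We show that
\begin{equation}\label{eq:small}
\chi(\delta):=\sup_{t_*<t\le T_1,\ y\in\R}\mathcal E(t,y,t+\delta)\longrightarrow0\qquad\text{as }\delta\downarrow0 .
\end{equation}
Let $L$ be large and $s=t+\delta$. Let $I$ and $I'$ be the closed intervals centered at $\E[Y_s]$ with radii $L\sqrt\delta$ and $2L^3\sqrt\delta$. The density of $Y_s$ is at least $1/(C_L\sqrt\delta)$ on $I'$. Hence
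\[
\Big(\int_{I'}\sqrt{\cI(s,\eta)}\,d\eta\Big)^2\le C_L\,\delta\,\E[\cI(s,Y_s)].
\]
The integral $\int_0d\delta/\delta$ diverges. By \eqref{eq:en}, there is thus $\delta_L>0$ such that for every $(t,y)$ some $\delta\in[\delta_L,L^{-8}]$ satisfies
\begin{equation}\label{eq:good}
\int_{I'}\sqrt{\cI(s,\eta)}\,d\eta\le1/L .
\end{equation}
Fix this $\delta$, and put $D=\ell_\beta(c_t)-\ell_\beta(c_s)$. By \eqref{eq:en}, $\mathcal E(t,y,t+\delta_L)\le C\,\E[D]$. It suffices to bound $\E[D]$ above by a quantity that tends to $0$ as $L\to\infty$, uniformly in $(t,y)$.

Let $\zeta_0=L^{-2}\delta^{-1/2}\ge L^2$. The explicit Gaussian density gives $\PP(Y_s\notin I)\le Ce^{-L^2/C}$ and
\begin{align}
|p^z(s,\eta)/p^z(t,y)-1|&\le C/L&&\text{for }\eta\in I,\ |\zeta|\le\zeta_0,\label{eq:g1}\\
\pm b(s,\eta,z)&\ge\zeta_0/C&&\text{for }\eta\in I',\ \pm\zeta>\zeta_0.\label{eq:g2}
\end{align}
Put $\bar c(z)=\max_{\eta\in I}c(s,\eta,z)$ and $E=\{Y_s\in I,\ |\zeta|\le\zeta_0\}$. Then $\PP(E)\to1$. Integrate $e^{\beta c}|\partial_yc|$ over $I$, and use \eqref{eq:g1}, Cauchy--Schwarz and \eqref{eq:good}:
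\begin{equation}\label{eq:osc}
\E\big[\big(\ell_\beta(\bar c)-\ell_\beta(c_s)\big)\one_E\big]\le C\int_I\sqrt{\Psi\cI}(s,\eta)\,d\eta\le C/L .
\end{equation}
Also, \eqref{eq:dyn} with $a'=a$ says that $\ell_k(c_t)=\E^z[\ell_k(R_{t,s}+c_s)]$. We distinguish two sets of terminal states.

\emph{The set $\{k\ge-k_0\}$.} For $|\zeta|\le\zeta_0$, power means, \eqref{eq:g1} and \eqref{eq:mer} give
\[
e^{\kappa c_t}\le\E^z\big[e^{\kappa(R_{t,s}+c_s)}\big]
\le(1+C/L)\,e^{\kappa\bar c}+\E\big[e^{\kappa R_{t,T}}\one_{\{Y_s\notin I\}}\mid Y_T\big].
\]
The last term tends to $0$ in mean, by H\"older's inequality and \eqref{eq:mer} with an exponent in $(\kappa,1)$. By \eqref{eq:osc} and tightness, $\bar c-c_s\to0$ in probability on $\{k\ge-k_0\}$. Hence $D^+\one_{\{k\ge-k_0\}}\to0$ in probability. By Step~2 it converges in mean, uniformly in $(t,y)$.

\emph{The set $\{k<-k_0\}$.} If this set is not empty, then $\beta<0$. For a fixed number $k<0$, Jensen's inequality and \eqref{eq:mer} give
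\[
\E\big[e^{kR_{t,s}}\one_{\{Y_s\in I\}}\big]\ge\PP(Y_s\in I)^{1-2k}\big(\E e^{R_{t,s}/2}\big)^{2k}\ge1-C/L .
\]
With \eqref{eq:g1}, we obtain $e^{kc_t}\ge(1-C/L)e^{k\bar c}$ for $|\zeta|\le\zeta_0$. Since $0<\beta/k\le|\beta|/k_0$, also $e^{\beta c_t}\ge(1-C/L)e^{\beta\bar c}$. Now $|\beta|D=e^{\beta c_s}-e^{\beta c_t}$. By \eqref{eq:osc} and $\Psi\le C$, the event $E\cap\{k<-k_0\}$ contributes at most $C/L$ to $\E[D]$.

Outside $E$ we use $|\beta|D\le e^{\beta c_s}$. The event $\{Y_s\notin I\}$ contributes at most $C\,\PP(Y_s\notin I)$, because $\Psi\le C$. For the rest, put $\psi(\eta,z)=e^{\beta c(s,\eta,z)}p^z(s,\eta)$. If $\pm\zeta>\zeta_0$, then \eqref{eq:g2} gives $\pm\partial_\eta\psi\ge(\zeta_0/C)\psi-|\beta\,\partial_yc|\psi$ on $I'$. As $\zeta_0L^3\sqrt\delta=L$, it follows for $\eta\in I$ that
\[
\psi(\eta,z)\le e^{-L/C}\psi(\eta\pm L^3\sqrt\delta,z)+\int_{I'}|\beta\,\partial_yc|\,\psi\,d\eta' .
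\]
Integrating over $z$ and using \eqref{eq:good} yields $\int_{|\zeta|>\zeta_0}\psi(\eta,z)\,dz\le C/L$ for all $\eta\in I$. Hence $\E[D\one_{\{k<-k_0\}}]\le C/L$. This completes the proof of \eqref{eq:small}.

\smallskip\noindent\textit{Step 4: The gradient bound.}
By \eqref{eq:small} and Khasminskii's lemma, all exponential moments of $\cA_{t,T}$ are bounded. The same then holds for $R^*_{t,T}$. By \eqref{eq:pm} and Doob's inequality in the filtration $\cF_u\vee\sigma(Y_T)$, it holds for $\sup_{t\le u<T}|c_u|$ too. In particular, \eqref{eq:Phi} gives
\begin{equation}\label{eq:aG}
|a(t,y)|\le C(1+\|G\|_{t,2}).
\end{equation}
Fix $t_0\in(t_*,T_1]$, and let $g=\sup_{t_0\le t\le T_2}\|G\|_{t,2}$. This is finite by Lemma~\ref{lem:aux}(c). We bound it independently of $t_0$. We may assume that $g\ge1$ and $\delta:=g^{-2}\le T_2-T_1$. Let $t\in[t_0,T_1]$, $s=t+\delta$ and $\chi=\chi(\delta)$. On $[t,s]$ we have $|a|\le Cg$ and $\E[F_u^2\mid\cF_u]\le Cg^2a_u^2$.

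Since $\E^z[b_{t,s}]=b(t,y,z)$, identity \eqref{eq:G} yields
\[
\|G_t\|_2\le\|b_{t,T}h_t\|_2+Cg\,\|h_s-h_t\|_4+Cg\int_t^s(u-t)^{-1/2}\|a_u\|_4\,du .
\]
The first term is at most $C$. For the third, use $\|a_u\|_4\le C(g\|a_u\|_2)^{1/2}$ and H\"older's inequality:
\[
\int_t^s(u-t)^{-1/2}\|a_u\|_4\,du\le Cg^{1/2}\delta^{1/4}\chi^{1/4}=C\chi^{1/4}.
\]
For the second, \eqref{eq:ito} and the Burkholder--Davis--Gundy inequality give
\[
\E|h_s-h_t|\le Cg\int_t^s\E|a_u|\,du
+C\Big(\E\sup_{t\le u\le s}h_u^2e^{-\beta c_u}\Big)^{1/2}\Big(\E\int_t^s\cI(u,Y_u)\,du\Big)^{1/2}\le C\chi^{1/2}.
\]
Interpolating with $\|h_s-h_t\|_8\le C$, we get $\|h_s-h_t\|_4\le C\chi^{1/14}$.

Finally, $\|G\|_{t,2}\le C$ for $t\in[T_1,T_2]$. We conclude that
\[
g\le C+Cg\,\chi(g^{-2})^{1/14}.
\]
By \eqref{eq:small}, this bounds $g$ independently of $t_0$. By \eqref{eq:aG}, $a$ is bounded.\qed

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

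(a) Here $\beta=0$, $G/h=b+\partial_y\ln h$ and $\E[b_{t,T}]=0$. Apply Theorems~\ref{th:ver} and~\ref{th:ex}.

(b) By Theorem~\ref{th:ver}, an equilibrium would equal $\theta/\Gamma$. This function is unbounded, since $|\theta/\Gamma(s,y)|\ge e^{-\sigma_Yy}/C$. Now use it as the exposure, and fix $z$ with $\gamma(z)>1$. As $B$ is independent of $Y$,
\[
\E^z[e^{kR_{t,T}}]=\E^z\exp\int_t^Tk\big(\theta a_s-\tfrac12\gamma a_s^2\big)ds
\ge\eps\,\E^z\exp\Big(\eps\int_t^Te^{-2\sigma_YY_s}ds\Big)
\]
for some $\eps>0$. By Jensen's inequality, the last integral is at least $\tau e^{-2\sigma_Y\bar Y}$, where $\bar Y=\tau^{-1}\int_t^TY_s\,ds$. Under $\PP^z$, the variable $\bar Y$ is a nondegenerate Gaussian, so the expectation is infinite. Thus $c=-\infty$ on $\{\gamma(Y_T)>1\}$, which has positive probability.

It remains to check that $\E[c^+]<\infty$. Since $\theta a-\frac12\gamma a^2\le\theta^2/(2\gamma)$, conditioning on the path of $Y$ gives $c\le\theta^2\tau/(2\gamma(Y_T))$. This is integrable, and so $J^a=-\infty$.

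(c) For $a=\theta$ we have $R_{t,T}=\frac12\theta^2\tau+\rho\theta(Y_T-y-\mu\tau)$, a function of $Y_T$. Hence $c=R_{t,T}$ and $\partial_y\ln h=-k\rho\theta$. It follows that $\cN=\theta-\theta\,\E[k]=\theta\Gamma$ and $\cD=\Gamma$. So $\Phi(a)=\theta$, and Theorem~\ref{th:ver} applies.\qed

\end{document}
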